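# Optimal Sampling of Edge Indicators for Testing Weakly Dependent Exponential Random Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many edge indicators of a single network on $n$ vertices must be read to test one exponential random graph model (ERGM) against another. The indicators may be chosen adaptively. For two fixed dense ERGMs with arbitrary subgraph statistics, both satisfying the standard Dobrushin condition, the answer is of order $1$, $n$, $n^{4/3}$, or at least $n^2$. Three explicit functions of the parameters decide which case holds. In the first three cases a non-adaptive test attains the bound without simulating from the null model. Uniformly sampled pairs need $n^{3/2}$ and $n^{5/3}$ indicators in place of $n$ and $n^{4/3}$. We also test a Bernoulli graph against a weakly transitive ERGM with the same edge density, of order $n^{-\gamma}$ with $0<\gamma<1/2$, and with capped degrees and codegrees. For this problem we find the optimal exponents with and without adaptivity. Adaptivity gives a polynomial saving exactly when $\gamma>2/7$. The lower bounds come from comparing Stein operators conditionally on the indicators already read.

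## 1 INTRODUCTION

Exponential random graph models (ERGMs) describe networks whose edges depend on each other, for example through triadic closure. Their fit usually has to be judged from one network, and for a large network it is costly to measure or to process every pair of vertices.

Xu and Reinert (2021) built a test for a single network from the Stein operator of Reinert and Ross (2019). To make it scale, they evaluate the operator at $B$ uniformly sampled pairs, and they report good power for small $B$. Their statistic still uses the rest of the network, through a graph kernel and through conditional edge probabilities. Their theory concerns the null distribution, and they leave open the construction of a test that needs no simulated networks. This raises three questions. How much of the network does a test have to read? Which pairs should it read? Does it help to choose them in the light of earlier answers?

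For fully observed ERGMs, Bresler and Nagaraj (2018) give optimal tests of a Bernoulli graph against a two-star model, and Mukherjee and Xu (2023) analyse estimation in that model. Limit theorems are obtained by Fang et al. (2024), Deb (2025) and Liu et al. (2026), tests by Ghosh et al. (2026), and distances to Bernoulli graphs by Winstein (2026). For partly observed networks, Handcock and Gile (2010) develop likelihood inference under link-tracing designs, and Krivitsky and Morris (2017) treat egocentric samples. These papers take the design as given. A difficulty in comparing designs is that a part of an ERGM generally does not follow the same ERGM (Shalizi and Rinaldo, 2013).

The number of queries needed has been studied for planted cliques (Rácz and Schiffer, 2020), for finding subgraphs (Conlon et al., 2019; Alweiss et al., 2021), and for checking subgraph counts of Bernoulli graphs (Marcussen et al., 2025). The closest analogue of our result for fixed designs is due to Brennan et al. (2021). They show that subgraph counts of a fixed mask govern whether a masked Wishart matrix can be told from a Gaussian one. We know of no earlier optimal query bounds for ERGMs.

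Here we answer the three questions for the class of ERGMs in the theory of Xu and Reinert (2021). A fixed set of $o(n^2)$ pairs is informative through just three numbers: the edges, two-stars and triangles that the pairs themselves form. Adaptive designs have the same detection thresholds as the best fixed design, which combines a few complete rows of the adjacency matrix with a small induced subgraph. We then show that this conclusion fails for a sufficiently sparse ERGM, where following the links of one vertex is polynomially better than every fixed design.

Section 2 reviews ERGMs and their Stein operator. Section 3 introduces sampling designs and our statistics. Section 4 gives the test and the results for dense models, and Section 5 treats the sparse model. The proofs are in the Supplementary Material.

## 2 BACKGROUND

### 2.1 Exponential Random Graph Models

A graph on $[n]$ is a vector $x\in\{0,1\}^N$, $N=\binom n2$, indexed by pairs $s=ij$. Let $H_1$ be a single edge and let $H_2,\dots,H_k$ be fixed connected graphs, where $H_l$ has $v_l\ge3$ vertices and $e_l$ edges. Let $t_l(x)$ be the number of edge-preserving injections of $H_l$ into $x$, divided for $l\ge2$ by $n(n-1)\cdots(n-v_l+3)$. The ERGM with parameter $\beta$ is
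$$q(x)\propto\exp\Big(\sum_l\beta_lt_l(x)\Big).$$

**Assumption 1.** For fixed constants $\varrho<1$ and $\beta_{\max}$, we have $\frac12\sum_l|\beta_l|e_l(e_l-1)\le\varrho$ and $|\beta_1|\le\beta_{\max}$.

This is the weak dependence condition of Xu and Reinert (2021), stated uniformly so that $\beta$ may vary with $n$. The coefficients may have either sign. For dense models, constants $c,C$ depend only on the $H_l$, $\varrho$ and $\beta_{\max}$. We write $\lesssim$ for inequality up to such a constant, and take $n$ large.

Let $\Lambda(u)=e^u/(1+e^u)$ and $\Phi(a)=\sum_l\beta_le_la^{e_l-1}$, with $e_1=1$. The map $\varphi=\Lambda(2\Phi)$ satisfies $|\varphi'|\le\varrho$ on $[0,1]$, so it has a unique fixed point $p$. This is the limiting edge density (Chatterjee and Diaconis, 2013). Put $v=p(1-p)$ and define the *effective two-star and triangle coefficients*
$$\theta=2\sum_l\beta_l\,p^{e_l-2}\,\#\{\text{two-stars in }H_l\},\qquad \tau=6\sum_l\beta_l\,p^{e_l-3}\,\#\{\text{triangles in }H_l\}.$$
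Assumption 1 gives $|v\theta|\le\varrho/2$.

The alternative $\tilde q$ is a second ERGM, whose quantities carry a tilde. By allowing zero coefficients, we may use the same graphs $H_l$ for both models. Set
$$\delta_1=|p-\tilde p|,\qquad\delta_2=|\theta-\tilde\theta|,\qquad\delta_3=|\tau-\tilde\tau|.$$

### 2.2 The Stein Operator and Dobrushin's Condition

Let $\Delta_sf$ be the value of $f$ at $x_s=1$ minus its value at $x_s=0$. The conditional log-odds of the edge $s$ are $h_s=\Delta_s\sum_l\beta_lt_l$, which we regard as a multilinear polynomial on $[0,1]^N$. With $q_s=\Lambda(h_s)$, the Glauber Stein operator is
$$\mathcal T_qf=\frac1N\sum_s(q_s-x_s)\Delta_sf .$$

Let $J_{st}=\frac14\sum_l|\beta_l|\Delta_s\Delta_tt_l(\mathbf 1)$, where $\mathbf 1$ is the complete graph. Then $|\partial_tq_s|\le J_{st}$ on $[0,1]^N$, and the row sums of $J$ are at most $\varrho$. The matrix $\Gamma=\sum_{m\ge0}J^m$ is symmetric, has row sums at most $(1-\varrho)^{-1}$, and is invariant under relabelling the vertices. Hence
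$$\Gamma_{st}\lesssim n^{|s\cap t|-2}.\tag{1}$$
The same reasoning gives (1) for $\Gamma^2$.

We use two known consequences of Dobrushin's condition. A *pinning* fixes the values of some coordinates, and the other coordinates are *free*. If $\nu$ is $q$ conditioned on any pinning, then
$$|\operatorname{Cov}_\nu(f,g)|\le\tfrac14\sum_{s,t}\Gamma_{st}\|\Delta_sf\|_\infty\|\Delta_tg\|_\infty\tag{2}$$
(Föllmer, 1982). We also have the Poincaré inequality (Wu, 2006)
$$\operatorname{Var}_qf\le K_0\sum_s\mathbb E_q(\Delta_sf)^2,\qquad K_0=\frac1{4(1-\varrho)}.\tag{3}$$

## 3 STEIN STATISTICS from SAMPLED PAIRS

**Sampling designs.** A *design with budget* $B$ reads at most $B$ indicators $x_{s_1},x_{s_2},\dots$. Each pair may depend on the earlier answers and on independent randomness. The *transcript* consists of this randomness, the pairs and the answers. The design is *fixed* if the pairs do not depend on the answers.

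We view the set $D$ of pairs read as a graph on $[n]$, with $N_1$ edges, $N_2$ two-stars and $N_3$ triangles. These numbers count pairs that were read, whether or not they are edges of $x$.

Let $\operatorname{KL}$ be the relative entropy of the law of the transcript under $q$ with respect to its law under $\tilde q$. By Pinsker's inequality, the power of any test exceeds its size by at most $\sqrt{\operatorname{KL}/2}$.

**The statistics.** Let $y_s=x_s-p$ and $y_F=\prod_{s\in F}y_s$. Let $S_1,S_2,S_3$ be the sums of $y_F$ over the edges, two-stars and triangles $F$ of $D$. Each $S_j$ is an eigenfunction of the Stein operator of the Bernoulli graph $\operatorname{ER}(p)$, and can be computed from the pairs read. Such signed counts appear in Bubeck et al. (2016); see also Gao and Lafferty (2017). For an ERGM null they must be recentred. Put
$$\mu_1=0,\qquad\mu_2=\frac{v^2\theta}{n(1-v\theta)},\qquad\mu_3=\frac{v^3\tau}{n},\qquad T_j=\frac{S_j-N_j\mu_j}{\sqrt{N_j}},\tag{4}$$
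with $T_j=0$ if $N_j=0$.

## 4 GOODNESS-OF-FIT TEST with SAMPLED PAIRS

### 4.1 Testing Procedure

For $4n\le B\le N$, let $D_B$ consist of all pairs meeting a set of $\lfloor B/(2n)\rfloor$ vertices, together with all pairs inside a set of $\lfloor\sqrt B\rfloor$ vertices. For $B<4n$, let $D_B$ be any $B$ pairs.

> **Algorithm 1: Sampled Stein Test**
>
> **Input:** null model $q$; set of pairs $D$, by default $D_B$; threshold $z$.
>
> 1. Solve $p=\varphi(p)$ and compute $\theta$ and $\tau$.
> 2. Read $x_s$ for $s\in D$.
> 3. Compute $T_1,T_2,T_3$ from (4).
>
> **Output:** reject $q$ if $\max_j|T_j|>z$.

### 4.2 Theoretical Properties

We first evaluate every fixed design and then bound all adaptive ones. Define
$$I(D)=\delta_1^2N_1+\frac{\delta_2^2N_2+\delta_3^2N_3}{n^2}.$$

**Theorem 1.** *Let $q$ and $\tilde q$ satisfy Assumption 1, and let $D$ be any deterministic set of pairs.*

*(a) $\operatorname{KL}\le C\,\big(I(D)+N_1/n^2\big)$.*

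*(b) The size of Algorithm 1 is at most*
$$z^{-2}\Big(\tfrac34(1-\varrho)^{-2}+C\big(N_1/n^2+1/n\big)\Big).$$

*(c) For all $z,\epsilon>0$ there is $K$, not depending on $n$ or $D$, such that Algorithm 1 has power at least $1-\epsilon$ against $\tilde q$ whenever $I(D)\ge K$.*

Thus for $N_1=o(n^2)$ the explicit threshold $z=(1-\varrho)^{-1}\alpha^{-1/2}$ gives size at most $\alpha$ for large $n$. Part (a) shows, for example, that a triangle-free set of $o(n^2)$ pairs cannot detect a change in $\tau$ alone.

Next, put
$$I^*(B)=\delta_1^2B+\frac{\delta_2^2B}{n}+\frac{\delta_3^2B^{3/2}}{n^2}.$$

**Theorem 2.** *Let $q$ and $\tilde q$ satisfy Assumption 1. Every design with budget $B\le N$, adaptive or not, has*
$$\operatorname{KL}\le C\big(I^*(B)+\sqrt B/n\big).$$
*The fixed design $D_B$ has $I(D_B)\ge c\,I^*(B)-C$.*

So for $B=o(n^2)$, no procedure has non-trivial power when $I^*(B)\to0$. When $I^*(B)\to\infty$, Algorithm 1 has power tending to one, although it uses no knowledge of $\tilde q$. This includes local alternatives.

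The main tool compares the two Stein operators after conditioning.

**Proposition 1.** *Let $q$ and $\tilde q$ satisfy Assumption 1, and let $\nu,\tilde\nu$ be their conditional laws given the same pinning. For every free pair $s$,*
$$|\mathbb E_\nu x_s-\mathbb E_{\tilde\nu}x_s|\le\frac14\sum_t\tilde\Gamma_{st}\,\big|\mathbb E_\nu(\tilde h_t-h_t)\big|+\frac Cn .$$

The generator comparison of Reinert and Ross (2019) and Bresler and Nagaraj (2019) gives a bound of this form with the absolute value inside the expectation. Moving it outside costs only $C/n$, and it lets the unread edges average out.

### 4.3 Comparison of Designs

Call $B^*$ the *threshold* of a family of designs if two statements hold. When $B/B^*\to0$, every test using such a design has power at most its size plus $o(1)$. When $B/B^*\to\infty$, some such test has size tending to $0$ and power tending to $1$.

**Corollary 1.** *Let $q$ and $\tilde q$ satisfy Assumption 1, with parameters not depending on $n$. If $p\ne\tilde p$, the threshold over all designs is $1$. If $(p,\theta,\tau)=(\tilde p,\tilde\theta,\tilde\tau)$, no design with budget $o(n^2)$ gives non-trivial power. The remaining thresholds are as follows.*

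| Designs | $p=\tilde p,\ \theta\ne\tilde\theta$ | $p=\tilde p,\ \theta=\tilde\theta,\ \tau\ne\tilde\tau$ |
|---|---|---|
| All, including adaptive | $n$ | $n^{4/3}$ |
| Complete rows | $n$ | $n^{3/2}$ |
| One induced subgraph | $n^{4/3}$ | $n^{4/3}$ |
| Uniformly sampled pairs | $n^{3/2}$ | $n^{5/3}$ |

The budget counts every entry that is read. The last row therefore does not bound the re-sample size of the kernel statistic of Xu and Reinert (2021), which reads further entries.

## 5 SPARSE NETWORKS

Fix $0<\gamma<1/2$, and in this section put $p=n^{-\gamma}$, $\lambda=np^2$ and $y_s=x_s-p$. Let $\mathcal G$ be the set of graphs with all degrees at most $10np$ and all codegrees at most $10\lambda$. Consider
$$q(x)\propto p^{|x|}(1-p)^{N-|x|}\exp\Big(\frac b\lambda\sum_{i<j<k}y_{ij}y_{jk}y_{ik}\Big)\mathbf 1\{x\in\mathcal G\},\tag{5}$$
where $|x|$ is the number of edges. This is an ERGM with edge, two-star and triangle statistics, tuned so that the effective two-star coefficient is zero. Doubling a typical codegree, with degrees held fixed, changes the log-odds of an edge by $b$. The caps prevent collapse onto denser graphs.

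We test $\operatorname{ER}(\bar p)$ against (5), where $\bar p=\mathbb E_qx_{12}$. The two hypotheses have exactly the same edge density.

**Theorem 3.** *There is an absolute constant $b_0>0$ such that the following holds for fixed $0<\gamma<1/2$ and $0<|b|\le b_0$.*

*(a) The threshold of fixed designs is $B_{\rm fix}=n^{(4-2\gamma)/3}$.*

*(b) Put*
$$B_{\rm ad}=\begin{cases}n^{(4-2\gamma)/3},&0<\gamma\le2/7,\\ n^{2-3\gamma},&2/7\le\gamma\le2/5,\\ n^{1-\gamma/2},&2/5\le\gamma<1/2.\end{cases}$$
*If $B\le n^{-\eta}B_{\rm ad}$ for a fixed $\eta>0$, every adaptive test has power at most its size plus $o(1)$. If $B/B_{\rm ad}\to\infty$, some adaptive test has size tending to $0$ and power tending to $1$.*

For $\gamma>2/7$, the test finds neighbours of one vertex, splits them into two groups, and compares the edge density between the groups with $\bar p$. This adapts the neighbourhood strategy for finding a triangle (Conlon et al., 2019). For $\gamma<2/5$ most of the budget is spent between the groups. For $\gamma>2/5$ most of it is spent finding the neighbours.

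## 6 CONCLUSIONS AND DIRECTIONS FOR FURTHER WORK

Two fixed ERGMs satisfying Assumption 1 that can be separated with $o(n^2)$ indicators can already be separated with any budget $B\gg n^{4/3}$. Neither adaptivity nor simulation is needed. In the sparse model (5), link tracing overtakes fixed designs at density $n^{-2/7}$.

Several questions remain. Our test is conservative, and we have not identified optimal constants. The null model is fully specified, so estimated parameters need further analysis. Theorem 3(b) determines the threshold only up to a factor $n^{o(1)}$. Strong dependence, and sparse models with larger subgraph statistics, are not covered.

---

# Supplementary Material

By conditioning on its internal randomness, we may assume that a design is deterministic given the answers. We may also assume that it never repeats a pair. Let $\mathcal F_u$ be generated by the first $u$ answers. Conditioning on $\mathcal F_u$ is conditioning on a pinning, and $s_{u+1}$ is $\mathcal F_u$-measurable.

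Let $\deg_i$ and $\operatorname{cod}_{ij}$ denote degrees and codegrees in the final graph $D$. Its adjacency matrix has squared Frobenius norm at most $2B$, so
$$\sum_i\deg_i^2\le2nB,\qquad\sum_{ij}\operatorname{cod}_{ij}^2\le4B^2,\qquad N_3\le B^{3/2}.\tag{6}$$
Throughout, $d_i=\sum_{k\ne i}y_{ik}$ and $c_{ij}=\sum_{k\ne i,j}y_{ik}y_{jk}$. BDG refers to the Burkholder–Davis–Gundy inequality, with the sum of squared increments as quadratic variation.

## A Proofs and Additional Lemmas for Dense Models

Expectations are under $q$ unless indicated. We write $O_*(a)$ for a random variable whose $L^r$ norm is at most $C_ra$ for every fixed $r$.

### A.1 Moment estimates

Let $F$ be a fixed graph, some of whose vertices are roots placed at given points of $[n]$, with $m$ further vertices. A *rooted average* is
$$R=n^{-m}\sum_\phi w_\phi\,y_{\phi(F)},$$
where $\phi$ runs over the injective placements of the further vertices and the $w_\phi\in[-1,1]$ are deterministic. It has *rank* $j$ if at least $j$ non-root vertices are covered by edges of $F$. Expansions in centred edge variables, combined with concentration, were used for ERGMs by Sambale and Sinulis (2020) and Fang et al. (2024).

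**Lemma A.1.** *Under Assumption 1:*

*(i) A rooted average of rank $j\in\{1,2\}$ is $O_*(n^{-j/2})$.*

*(ii) For a fixed non-empty edge set $F$, $\mathbb Ey_F=O(1/n)$. If $F$ covers at least four vertices, then $\mathbb Ey_F=O(n^{-3/2})$.*

*(iii) $q_{ij}-p=v\{\theta(d_i+d_j)+\tau c_{ij}\}/n+O_*(1/n)$.*

*(iv) $\mathbb Ey_{12}y_{13}=\mu_2+O(n^{-3/2})$ and $\mathbb Ey_{12}y_{13}y_{23}=\mu_3+O(n^{-3/2})$.*

*Proof.* Write $|\nabla f|^2=\sum_s(\Delta_sf)^2$. For centred $f$, applying (3) to $f^m$ gives
$$\|f\|_{2m}^{2m}\le\|f\|_m^{2m}+C_m\|\nabla f\|_{2m}^2\big(\|f\|_{2m}+\|\nabla f\|_{2m}\big)^{2m-2}.$$
By induction, for $r=2,4,8,\dots$,
$$\|f-\mathbb Ef\|_r\le C_r\Big(\sum_s\|\Delta_sf\|_r^2\Big)^{1/2}.\tag{7}$$

Edges between roots contribute a bounded common factor to $R$, so assume there are none. Then $|\Delta_sR|\lesssim1/n$ if $s$ contains a root, and $|\Delta_sR|\lesssim1/n^2$ otherwise. Hence $R-\mathbb ER=O_*(n^{-1/2})$, and the same holds for $h_s-\mathbb Eh_s$.

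Put $p_0=\Lambda(\mathbb Eh_s)$, so that $q_s=p_0+O_*(n^{-1/2})$. Removing one edge at a time by conditioning on the others gives $\mathbb E\prod_{s\in F}x_s=p_0^{|F|}+O(n^{-1/2})$. Thus $\mathbb Eh_s=2\Phi(p_0)+O(n^{-1/2})$ and $p_0=\varphi(p_0)+O(n^{-1/2})$. As $\varphi$ is a contraction, $p_0=p+O(n^{-1/2})$. Therefore $q_s-p=O_*(n^{-1/2})$ and $\mathbb Ey_F=O(n^{-1/2})$. This proves (i) for rank one.

For $s\in F$, the Stein identity gives
$$\mathbb Ey_F=\mathbb E\big[(q_s-p)\,y_{F\setminus s}\big].\tag{8}$$
By symmetry, $y_{F\setminus s}$ may be replaced by its average over the placements that fix both ends of $s$. If $F$ covers at least three vertices, this average has rank one, so $\mathbb Ey_F=O(1/n)$.

Now expand $h_{ij}$ in the variables $y$. For $F\ni ij$ covering $m$ vertices, the coefficient of $y_{F\setminus ij}$ is
$$n^{2-m}\Big(\sum_l\beta_l\,p^{e_l-|F|}\operatorname{inj}(F,H_l)+O(1/n)\Big),$$
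where $\operatorname{inj}$ counts edge-preserving injections. Consequently
$$h_{ij}=2\Phi(p)+\frac{\theta(d_i+d_j)+\tau c_{ij}}n+R_{ij}+O(1/n),\tag{9}$$
where $R_{ij}$ is a bounded linear combination of rank-two averages. The coefficients of the terms linear in $y$ sum to $2\Phi'(p)+O(1/n)$. A Taylor expansion of $\Lambda$ therefore gives $\mathbb Ey_s=\varphi'(p)\mathbb Ey_s+O(1/n)$. So $\mathbb Ey_s=O(1/n)$, which completes the first claim of (ii).

Let $R$ have rank two. Its mean is $O(1/n)$. If $s$ contains a root, then $n\Delta_sR$ is a bounded combination of rank-one averages with one more root. So $\sum_s\|\Delta_sR\|_r^2\lesssim n\cdot n^{-3}+n^2\cdot n^{-4}$, and (7) completes (i). Now (8) gives the second claim of (ii), and (9) gives (iii).

Finally, (ii) and the identity $y_s^2=v+(1-2p)y_s$ give
$$\mathbb Ed_1^2=nv+n^2\,\mathbb Ey_{12}y_{13}+O(1),\qquad\mathbb Ec_{12}^2=nv^2+O(\sqrt n),$$
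while $\mathbb Ed_1d_2$ and $\mathbb Ed_1c_{12}$ are $O(\sqrt n)$. Inserting (iii) into the averaged form of (8) yields
$$\mathbb Ey_{12}y_{13}=v\theta\big(v/n+\mathbb Ey_{12}y_{13}\big)+O(n^{-3/2}),\qquad \mathbb Ey_{12}y_{13}y_{23}=v^3\tau/n+O(n^{-3/2}).$$
This is (iv). ∎

The expansion (9) holds for any centring value. Expanding $\tilde h_{ij}$ about $p$ and subtracting gives
$$\tilde h_{ij}-h_{ij}=\eta_1+\frac{\eta_2(d_i+d_j)+\eta_3c_{ij}}n+O_*(1/n).\tag{10}$$
Here $|\eta_1|\lesssim\delta_1$ by the two fixed-point equations, and $|\eta_j|\lesssim\delta_j+\delta_1$ for $j=2,3$.

### A.2 Proof of Proposition 1

**Lemma A.2.** *Let $\nu$ be $q$ conditioned on any pinning, and let $M=\mathbb E_\nu x\in[0,1]^N$.*

*(i) For edge sets $F$ of bounded size, $\mathbb E_\nu\prod_{s\in F}x_s=\prod_{s\in F}M_s+O(1/n)$.*

*(ii) For free $s$, $M_s=\Lambda(h_s(M))+O(1/n)$.*

*(iii) If $a\in[0,1]^N$ agrees with the pinning, then for free $s$,*
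$$|M_s-a_s|\le\sum_{t\ \mathrm{free}}\Gamma_{st}\,|\Lambda(h_t(a))-a_t|+C/n.$$

*Proof.* By (1) and (2), the covariance of $x_s$ with a product of boundedly many other coordinates is $O(1/n)$. Induction gives (i). In particular $\mathbb E_\nu h_s=h_s(M)+O(1/n)$. By (2), $\operatorname{Var}_\nu h_s\lesssim\sum_t\|\Delta_th_s\|_\infty^2\lesssim1/n$. As $M_s=\mathbb E_\nu\Lambda(h_s)$, Taylor's theorem gives (ii). It follows that
$$|M_s-a_s|\le\sum_{t\ \mathrm{free}}J_{st}|M_t-a_t|+|\Lambda(h_s(a))-a_s|+C/n,$$
and iterating this inequality gives (iii). ∎

To prove Proposition 1, apply (iii) to $\tilde q$ with $a=M$. By (ii) and then (i),
$$|\Lambda(\tilde h_t(M))-M_t|\le\tfrac14|\tilde h_t(M)-h_t(M)|+C/n\le\tfrac14|\mathbb E_\nu(\tilde h_t-h_t)|+C/n.\qquad∎$$

### A.3 Proof of Theorem 2

Let $M(u)$ and $\tilde M(u)$ be the conditional means of $x$ given $\mathcal F_u$ under the two models, and put $m_s(u)=M_s(u)-p$. The conditional probabilities of free pairs are bounded away from $0$ and $1$. The chain rule therefore gives
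$$\operatorname{KL}\lesssim\mathbb E\sum_u\big(M_{s_u}(u-1)-\tilde M_{s_u}(u-1)\big)^2.\tag{11}$$

Let $G_t=\max_u|\mathbb E[\tilde h_t-h_t-\eta_1\mid\mathcal F_u]|$. The vector $\tilde\Gamma\mathbf 1_D$ has Euclidean norm $O(\sqrt B)$, however $D$ was chosen. Proposition 1 and the Cauchy–Schwarz inequality give
$$\operatorname{KL}\lesssim B\eta_1^2+\frac B{n^2}+\mathbb E\sum_t(\tilde\Gamma\mathbf 1_D)_tG_t^2\lesssim B\eta_1^2+\frac B{n^2}+\sqrt B\Big(\sum_t\mathbb EG_t^4\Big)^{1/2}.\tag{12}$$
We bound in turn the contributions to $G_t$ of the three random terms of (10).

*Remainder.* By Doob's inequality, it contributes $O(n^{-2})$ to $\sum_t\mathbb EG_t^4$, and hence $O(\sqrt B/n)$ to (12).

*Degrees.* The increment of $m_s$ at step $u$ is $x_{s_u}-M_{s_u}(u-1)$ times the conditional covariance of $x_s$ and $x_{s_u}$, divided by the conditional variance of $x_{s_u}$. So (2) gives
$$|m_s(u)-m_s(u-1)|\lesssim\Gamma_{s,s_u}.\tag{13}$$
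The martingale $\hat d_i(u)=\mathbb E[d_i\mid\mathcal F_u]$ therefore has increments $O(\mathbf 1\{i\in s_u\}+1/n)$ and quadratic variation $O(\deg_i+1)$. By BDG and (6),
$$\sum_{ij}\mathbb E\max_u\hat d_i(u)^4\lesssim n^2B.$$
The contribution to (12) is $O(\eta_2^2B/n)$.

*Codegrees.* By Lemma A.2(i), $\mathbb E[c_{ij}\mid\mathcal F_u]=\hat c_{ij}(u)+O(1)$, where $\hat c_{ij}=\sum_km_{ik}m_{jk}$. Put
$$\chi_s=\max_u\big|\mathbb E[q_s-p\mid\mathcal F_u]\big|,\qquad m^*_s=\mathbf 1\{s\in D\}+\chi_s.$$
Then $\chi_s=O_*(n^{-1/2})$ by Doob's inequality, and $|m_s(u)|\le m_s^*$ for all $u$.

The process $\hat c_{ij}$ starts at $O(1/n)$. Its increment is a martingale difference plus a sum over $k$ of products of the increments of $m_{ik}$ and $m_{jk}$. By (13), these products have total absolute value at most $C\sum_k(\Gamma^2)_{ik,jk}\le C$ over all steps.

The martingale difference at step $u$ is at most $C(\Gamma a+\Gamma a')_{s_u}$ in absolute value. Here $a_{ik}=m^*_{jk}$ and $a'_{jk}=m^*_{ik}$ for $k\ne i,j$, and all other entries vanish. By (1),
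$$(\Gamma a)_{ik}\lesssim a_{ik}+\frac{\|a\|_1}n,\qquad(\Gamma a)_{kl}\lesssim\frac{a_{ik}+a_{il}}n+\frac{\|a\|_1}{n^2}\quad(k,l\ne i).$$
Therefore
$$\sum_{s\in D}(\Gamma a)_s^2\lesssim\sum_{k:\,ik\in D}a_{ik}^2+\frac{\deg_i+1}n\|a\|_2^2 .$$
We have $\|a\|_2^2\le2\deg_j+2\sum_k\chi_{jk}^2$, and $a'$ is treated symmetrically. So the quadratic variation is at most a constant times
$$\operatorname{cod}_{ij}+\frac{\deg_i\deg_j}n+1+\sum_k(\chi_{ik}^2+\chi_{jk}^2).$$
The last sum is $O_*(1)$. By BDG and (6),
$$\sum_{ij}\mathbb E\max_u\big|\mathbb E[c_{ij}\mid\mathcal F_u]\big|^4\lesssim B^2+n^2.$$
The contribution to (12) is $O(\eta_3^2B^{3/2}/n^2+\sqrt B/n)$.

Together with the bounds on the $\eta_j$, this proves the first assertion.

For the second, if $B\ge4n$ then $D_B$ has $N_1\ge cB$, $N_2\ge cnB$ and $N_3\ge cB^{3/2}$. If $B<4n$, then $I^*(B)\le\delta_1^2B+C\le I(D_B)+C$. ∎

### A.4 Proof of Theorem 1

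**Part (a).** Read $D$ in a fixed order and consider one step of (11). The set $U$ of free pairs is now deterministic. We omit the time index and write $\mathcal F$ for the current $\sigma$-field.

We apply Lemma A.2(iii) to $\tilde q$ with a trial vector that already includes the triangle correction. Let $a=M$ on pinned pairs, and
$$a_t=\Lambda\big(h_t(M)+\eta_3\hat c_t/n\big),\qquad t\in U.$$
Both $h_t(M)-2\Phi(p)$ and $\hat c_t/n$ are $O_*(n^{-1/2})$, by Lemmas A.1 and A.2(i). Hence
$$a_t-M_t=v\eta_3\hat c_t/n+O_*(1/n)=O_*(n^{-1/2}),\qquad t\in U.\tag{14}$$
The polynomial $\tilde h_t$ is a bounded combination of averages of monomials of bounded degree, so
$$\tilde h_t(a)-\tilde h_t(M)=v\eta_3\sum_{f\in U}\partial_f\tilde h_t(M)\,\frac{\hat c_f}n+O_*(1/n).$$

Expand the sum on the right in the variables $m$, taking the ends of $t$ as roots. Each monomial contains $m_{kl}m_{k'l}$, where $f=kk'\ne t$ and $l$ is the summation vertex in $\hat c_f$. The terms in which $l$ coincides with a root or with another vertex of the monomial have total weight $O(1/n)$. In all other terms, $l$ and at least one end of $f$ are covered non-root vertices.

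Up to $O(1/n)$, the sum is thus a bounded combination of rank-two averages, with deterministic weights involving $\mathbf 1\{f\in U\}$, evaluated at $m$. By Lemma A.2(i), evaluating such an average at $m$ gives its conditional expectation up to $O(1/n)$. Lemma A.1(i) then shows that $\tilde h_t(a)-\tilde h_t(M)=O_*(1/n)$.

Combining this with (10), for $t=kl\in U$,
$$|\Lambda(\tilde h_t(a))-a_t|\lesssim|\eta_1|+|\eta_2|\big(|\hat d_k|+|\hat d_l|\big)/n+O_*(1/n).$$
Section A.3 gives $\mathbb E\hat d_k^2\lesssim\deg_k+1$. For the next pair $s=ij$, Lemma A.2(iii), (1) and (14) now yield
$$\mathbb E(\tilde M_s-M_s)^2\lesssim\eta_1^2+\frac{\eta_2^2(\deg_i+\deg_j+N_1/n)+\eta_3^2\,\mathbb E\hat c_{ij}^2+1}{n^2}.\tag{15}$$

To bound $\mathbb E\hat c_{ij}^2$, split the sum over $k$ according to which of $ik$ and $jk$ are pinned.

- If both are pinned, the terms are $y_{ik}y_{jk}$. By (3) and Lemma A.1(ii), their sum has second moment $O(\operatorname{cod}_{ij})$.
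- If only $ik$ is pinned, the terms are $\mathbb E[y_{ik}(q_{jk}-p)\mid\mathcal F]$. By Lemma A.1(iii), their sum before conditioning is $n$ times a bounded combination of rank-two averages, plus $O_*(1)$. So it is $O_*(1)$. The case where only $jk$ is pinned is symmetric.
- If neither is pinned, the sum is bounded in absolute value by $\sum_k\chi_{ik}\chi_{jk}=O_*(1)$.

Thus $\mathbb E\hat c_{ij}^2\lesssim\operatorname{cod}_{ij}+1$. Sum (15) over $ij\in D$, using $\sum_{ij\in D}\operatorname{cod}_{ij}=3N_3$ and $4N_1^2/n\le\sum_i\deg_i^2=2N_1+2N_2$. Since $N_3\le N_2\le nN_1$, part (a) follows.

**Part (b).** By Lemma A.1, $(\mathbb ET_j)^2\lesssim N_1/n^2$. By (3), $\operatorname{Var}S_1\le K_0N_1$.

For $j=2,3$, let $n_s$ be the number of terms of $S_j$ that contain $s$. Then $\sum_sn_s=jN_j$ and $n_s\le\min(N_1,2n)$. The variable $\Delta_sS_j$ has mean $O(n_s/n)$. By (3), its variance is at most $K_0n_s$ for $j=2$, and at most $K_0n_s(\frac12+O(1/n))$ for $j=3$. A second use of (3) gives $\operatorname{Var}T_j\le2K_0^2+O(1/n)$.

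Both $K_0$ and $2K_0^2$ are at most $\frac14(1-\varrho)^{-2}$. Markov's inequality applied to $\sum_jT_j^2$ gives (b).

**Part (c).** We work under $\tilde q$, for which Lemma A.1 and (3) also hold. Put $L=K^{1/4}\ge1$. The statistic $T_1$ has mean $\sqrt{N_1}(\tilde p-p)+O(1)$ and bounded variance. If $\delta_1^2N_1\ge L$ and $K$ is large, it alone gives the required power.

Suppose that $\delta_1^2N_1<L$. Writing $y_s=(x_s-\tilde p)+(\tilde p-p)$, each term of $S_j$, $j=2,3$, has mean
$$\tilde\mu_j+O(\delta_1^2+\delta_1/n+n^{-3/2}).$$
As $N_3\le N_2\le\min(N_1^2,nN_1)$, the mean of $T_j$ is $\sqrt{N_j}(\tilde\mu_j-\mu_j)+O(L)$.

The variable $\Delta_sS_j$ has variance $O(n_s)$ and mean $O(n_s(\delta_1+1/n))$, so its second moment is $O(Ln_s)$. By (3), $T_j$ has variance $O(L)$.

From (4), $n|\tilde\mu_j-\mu_j|\ge c\delta_j-C\delta_1$. If $I(D)\ge K$, then one of $T_2,T_3$ has mean at least $c\sqrt K-CL$ in absolute value. Chebyshev's inequality completes the proof. ∎

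### A.5 Proof of Corollary 1

The statements about all designs follow from Theorems 1 and 2, letting $z\to\infty$ slowly. For the other rows, apply Theorem 1 conditionally on $D$.

Two or more complete rows give $N_2\asymp nB$ and $N_3\asymp B^2/n$. An induced subgraph gives $N_2\asymp N_3\asymp B^{3/2}$. Uniform sampling gives $\mathbb EN_2\lesssim B^2/n$ and $\mathbb EN_3\lesssim B^3/n^3$. For $n\ll B\le N$ these are also the orders of $N_2$ and $N_3$ with probability tending to one, by the standard second moment estimates for subgraph counts (Janson et al., 2000, Chapter 3). ∎

## B Proofs for the Sparse Model

Here $q$ is the model (5). An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-L})$ for every $L$. Put
$$\varepsilon=\lambda^{-1/3},\qquad\kappa=\frac{b(1-p)}{np},\qquad B_0=n\lambda^{1/3}\log n.$$
Note that $B_{\rm fix}=(n^2p)^{2/3}=n\lambda^{1/3}$ and
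$$B_{\rm ad}=\max\big\{n\sqrt p,\ \min(n^2p^3,B_{\rm fix})\big\}\le B_{\rm fix}.$$
It therefore suffices to consider budgets $B\le B_0$. The constants that determine $b_0$ are absolute. Other constants may depend on $b$ and $\gamma$.

On $\mathcal G$ we have $|c_s|\le20\lambda$. The conditional probability $q_s$ of the edge $s$ is zero if adding $s$ leaves $\mathcal G$. Otherwise
$$q_s=\Lambda\big(\Lambda^{-1}(p)+bc_s/\lambda\big).\tag{16}$$
For small $b_0$, this lies in $[p/2,2p]$ and is Lipschitz in $c_s$ with constant $2|b|/(np)$.

In particular, $q$ is stochastically dominated by $\operatorname{ER}(2p)$. By Chernoff bounds, w.o.p. the graph lies in the set $\mathcal G_0$ of graphs with degrees at most $5np$ and codegrees at most $5\lambda$. Within bounded Hamming distance of $\mathcal G_0$, no cap is active.

### B.1 Concentration

**Lemma B.1.** *The event $\mathcal G_1=\mathcal G_0\cap\{\max_s|c_s|\le\varepsilon\lambda\}$ holds w.o.p.*

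*Proof.* We use the moment method of Chatterjee (2007). Let $f=f_{ij}=\sum_k(x_{ik}-q_{ik})y_{jk}$. Conditioning on all coordinates except $ik$ gives
$$\mathbb Ef^{2r}=\sum_k\mathbb E\big[y_{jk}\,q_{ik}(1-q_{ik})\,\Delta_{ik}(f^{2r-1})\big].$$
On $\mathcal G_0$,
$$|\Delta_{ik}f|\le|y_{jk}|+\frac C{np}\sum_l|y_{jl}y_{kl}|\le|y_{jk}|+Cp,$$
and $\sum_kp|y_{jk}|(|y_{jk}|+Cp)\lesssim\lambda$. Hence
$$\mathbb Ef^{2r}\le C_r\lambda\,\mathbb E(1+|f|)^{2r-2}+o(1),$$
and so $\|f\|_{2r}\le C_r\sqrt\lambda$. As $\lambda$ is a positive power of $n$, w.o.p. $|f_{ij}|\le\lambda^{0.6}$ for all $i,j$.

On $\mathcal G_0$ we also have
$$|c_{ij}-f_{ij}|\le\sum_k|q_{ik}-p||y_{jk}|\le12|b|\max_s|c_s|.$$
If $12b_0\le\frac12$, this gives $\max_s|c_s|\le2\lambda^{0.6}\le\varepsilon\lambda$. ∎

For a pinning, let $Y$ be the symmetric matrix equal to $y_s$ on pinned pairs and to $0$ elsewhere. Call the pinning *regular* if $\|Y\|_F^2\le10pB_0$ and the conditional probability of $\mathcal G_1^c$ is at most $n^{-20}$.

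The number of edges found by a design is dominated by $\operatorname{Bin}(B,2p)$. Together with Doob's maximal inequality, this shows that w.o.p. every pinning along the transcript is regular. Under a regular pinning, each free pair is an edge with probability $p(1+O(\varepsilon))$. In particular $\bar p=p(1+O(\varepsilon))$.

### B.2 The effect of reading one indicator

Write $s\sim e$ if two pairs share exactly one vertex, and let $g(s,e)$ be the third side of their triangle.

**Lemma B.2.** *Fix a regular pinning and a free pair $s$. For free $e\ne s$, let $\iota_e$ be the conditional probability of the edge $e$ given the pinning and $x_s=1$, minus the same probability given $x_s=0$. Then*
$$\iota_e=\kappa\,(1+O(\varepsilon))\,Y_{g(s,e)}\mathbf 1\{e\sim s\}+r_e,\qquad\sum_er_e^2\lesssim\frac{\log n}{n\lambda^{2/3}}.$$

*Proof.* **Step 1: a coupling.** Run three Glauber dynamics on the free pairs other than $s$, with common rate-one clocks and common uniform variables. The chains $X$ and $X'$ follow the two conditional laws. The chain $X''$ uses the constant edge probability $2p$, agrees with the pinning, and has $X''_s=1$.

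Take a stationary law of the joint chain with $X,X'\le X''$. Its marginals are the three intended laws. Indeed, each marginal chain is irreducible, because $\mathcal G$ is closed under deleting edges.

Put $\xi_t=|X_t-X'_t|$ and $\zeta_t=X''_t+16p$. By regularity and Chernoff bounds, with probability $1-O(n^{-19})$ we have $X,X'\in\mathcal G_1$ and
$$\sum_k\zeta_{ik}\le Cnp,\qquad\sum_k\zeta_{ik}\zeta_{jk}\le C\lambda\qquad(i\ne j).\tag{17}$$
The complementary event contributes $O(n^{-10})$ to the estimates below. This is smaller than every bound we derive, and we suppress it.

For $e=ij$ define
$$a_e=\frac1{np}\sum_{k\notin e}(\xi_{ik}\zeta_{jk}+\xi_{jk}\zeta_{ik}),\qquad a'_e=\frac1{(np)^2}\sum_{k,l\notin e,\ k\ne l}\xi_{kl}\zeta_{ik}\zeta_{jl}.$$
Then $|c_e(X)-c_e(X')|\le np\,a_e$, and so $|q_e(X)-q_e(X')|\le2|b|a_e$.

Let $t\ne s$ be free, and let $Z$ be a product of at most two distinct variables $\zeta_f$ with $f\ne t$. An update at $t$ changes $\xi_tZ$ in mean by $(|q_t(X)-q_t(X')|-\xi_t)Z$. An update at a factor of $Z$ increases it in mean by at most $\xi_tZ/8$. Stationarity therefore gives
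$$\mathbb E\,\xi_tZ\le4|b|\,\mathbb E\,a_tZ.\tag{18}$$
This also holds for pinned $t$, where $\xi_t=0$.

**Step 2: a bound without cancellation.** Let $e=ij\ne s$ be free. Let $w_e$ be the expectation of those terms of $a_e+a'_e$ that contain $\xi_s=1$. We apply (18) to every other term.

For $a_e$, up to exchanging $i$ and $j$, this produces $4|b|$ times the expectation of
$$\frac1{(np)^2}\sum_{k\notin e}\ \sum_{l\ne i,k}(\xi_{il}\zeta_{kl}+\xi_{kl}\zeta_{il})\zeta_{jk}.$$
For $l\ne j$, sum the first product over $k$ using (17). As $\lambda/(np)=p\le\zeta_{jl}$, the result is $O(a_e)$. The second product gives $a'_e$. The terms with $l=j$ give $O(\xi_e+a_e)$, because $(np)^{-2}\le1/n$.

For $a'_e$, up to the same symmetry, we obtain $4|b|$ times the expectation of
$$\frac1{(np)^3}\sum_{k\notin e}\ \sum_{m\ne k}\xi_{km}\zeta_{ik}\sum_{l\notin\{i,j,k,m\}}\zeta_{lm}\zeta_{jl}.$$
The inner sum is $O(\lambda)$ if $m\ne j$, and $O(np)$ if $m=j$. So the terms with $m\notin e$ give $O(a'_e)$, and those with $m\in e$ give $O(a_e)$.

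Since $\mathbb E\xi_e\le4|b|\mathbb Ea_e$, we have shown that
$$\mathbb E(a_e+a'_e)\le w_e+C|b|\,\mathbb E(a_e+a'_e)$$
with an absolute constant $C$. For small $b_0$ it follows that
$$|\iota_e|\le\mathbb E\xi_e\lesssim\mathbb Ea_e\lesssim w_e.\tag{19}$$

Say $s=12$, and put $\bar Y_t=|Y_t|+p$. The coordinates of $X''$ are independent, so for $j,k\notin s$,
$$w_{1j}\lesssim\frac{\bar Y_{2j}}{np},\qquad w_{2j}\lesssim\frac{\bar Y_{1j}}{np},\qquad w_{jk}\lesssim\frac{\bar Y_{1j}\bar Y_{2k}+\bar Y_{1k}\bar Y_{2j}}{(np)^2}.$$
By regularity, $\bar Y$ has row sums $O(np)$. Hence $w$, viewed as a matrix, has bounded row sums, and
$$\sum_ew_e^2\lesssim\frac1{np},\qquad\sum_{e\cap s=\emptyset}w_e^2\lesssim\frac1{(np)^2}=\frac1{n\lambda}.$$
Pairs disjoint from $s$ can thus be absorbed into $r$.

**Step 3: the leading term.** Let $e=1j$; the case $e=2j$ is symmetric. On $\mathcal G_1$, the derivative of (16) in $c_e$ is $\kappa(1+O(\varepsilon))$. So, with $y=X-p$ and $y'=X'-p$,
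$$\iota_e=\kappa\sum_{k\ne1,j}\mathbb E\big[y_{1k}y_{jk}-y'_{1k}y'_{jk}\big]+O(\varepsilon w_e).\tag{20}$$

The term $k=2$ equals $(1-p)\mathbb Ey_{2j}+p\,\mathbb Ey'_{2j}$. This is $Y_{2j}$ if $2j$ is pinned, and $O(\varepsilon p)$ otherwise. Its contribution is $\kappa Y_{2j}+O(\varepsilon/n)$.

For $k\ne2$, the term vanishes if both $1k$ and $jk$ are pinned. If exactly one is pinned, (19) bounds it by $C(|Y_{1k}|w_{jk}+|Y_{jk}|w_{1k})$, where $w=0$ on pinned pairs. As a vector in $j$, the total contribution of these terms has squared norm at most
$$C\kappa^2\|Y\|_F^2\sum_ew_e^2\lesssim\frac{pB_0}{(np)^3}=\frac{\log n}{n\lambda^{2/3}}.$$

Finally, let both $f=1k$ and $f'=jk$ be free. Let $u$ be the value of $q_f$ when $x_{f'}=0$, define $u'$ symmetrically, and put $\sigma=by_e/\lambda$. Given all coordinates except $f$ and $f'$, the mean of $y_fy_{f'}$ is
$$\frac{(u-p)(u'-p)+(\exp\sigma-1)uu'(1-p)^2}{1+(\exp\sigma-1)uu'}.$$
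On $\mathcal G_1$ we have $|u-p|,|u'-p|\lesssim\varepsilon p$ and $|\sigma|\le1/\lambda$. In this range the derivatives in $u$ and $u'$ are $O(\varepsilon p)$, and the derivative in $\sigma$ is $O(p^2)$. The $k$th term in (20) is therefore at most
$$C\,\mathbb E\big[\varepsilon p(a_f+a_{f'})+p^2\xi_e/\lambda\big]$$
in absolute value. Sum over $k$ and multiply by $|\kappa|$. By (19) and the bounded row sums of $w$, the result is $O(\varepsilon/n+\varepsilon w_e)$.

To finish, note that $\varepsilon w_e\lesssim\varepsilon|\kappa Y_{2j}|+\varepsilon/n$. The errors $O(\varepsilon/n)$ on the fewer than $2n$ pairs $e\sim s$ have squared norm $O(n^{-1}\lambda^{-2/3})$. ∎

### B.3 Proof of Theorem 3: lower bounds

Stop the design at the first irregular pinning. For each pair $e=ij$, let $M_e$ be the conditional mean of $x_e$ just before $e$ is read, or at the end if it is never read. This is a stopping time, because the next pair is always predictable. Summing the martingale increments and using Lemma B.2 gives
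$$M_e-\bar p=\kappa(U_e+U'_e)+V_e,\qquad U_e=\sum_{u:\,s_u\sim e}Y_{g(s_u,e)}(u-1)\,(x_{s_u}-M_{s_u}).\tag{21}$$
The sum runs up to the stopping time, and $Y(u-1)$ is the matrix before step $u$. The martingale $U'_e$ has the same increments as $U_e$, multiplied by predictable factors $O(\varepsilon)$. The martingale $V_e$ collects the terms $r_e$. Each answer has conditional variance at most $2p$, so
$$\sum_e\mathbb EV_e^2\lesssim pB_0\,\frac{\log n}{n\lambda^{2/3}}=o(p).\tag{22}$$

From now on $Y$ is the final matrix. As $|x_s-M_s|\lesssim|y_s|$, the quadratic variations of $U_e$ and $U'_e$ are $O(W_e)$ and $O(\varepsilon^2W_e)$, where
$$W_{ij}=\sum_kY_{ik}^2Y_{jk}^2 .$$

Let $\operatorname{KL}$ now compare the transcript under $q$ with that under $\operatorname{ER}(\bar p)$. Steps after an irregular pinning contribute $o(1)$. The chain rule gives
$$\operatorname{KL}\lesssim\frac1p\,\mathbb E\sum_{e\in D}(M_e-\bar p)^2+o(1)\lesssim\frac1{n^2p^3}\,\mathbb E\sum_{e\in D}(U_e+U'_e)^2+o(1).\tag{23}$$
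We bound the right-hand side in three ways.

*Fixed designs.* All conditional edge probabilities are at most $2p$, so $\mathbb EW_e\lesssim p^2\operatorname{cod}_e$. By (6),
$$\operatorname{KL}\lesssim B^{3/2}/(n^2p)+o(1).$$
This is the lower bound in (a).

*Adaptive designs, first bound.* Extend the sum in (23) to all pairs. We have $\sum_eW_e\le\|Y\|_F^4$, and binomial domination gives $\mathbb E\|Y\|_F^4\lesssim(pB)^2+1$. Hence
$$\operatorname{KL}\lesssim B^2/(n^2p)+o(1).\tag{24}$$

*Adaptive designs, second bound.* Fix $\eta'>0$. For $\ell=1,2,4,\dots$, stop $U_e+U'_e$ when the running value of $W_e$ first exceeds $\ell$. The overshoot is at most one. BDG with high moments, and a union bound over $e$ and $\ell\le2n$, show that w.o.p.
$$(U_e+U'_e)^2\le n^{\eta'}(1+W_e)\qquad\text{for all }e.$$

For $e=ij$, consider the vertices $k$ for which both $ik$ and $jk$ were read. Let $A_e$ count those for which both are edges, and let $A'_e$ count those for which at least one is. Then $W_e\le A_e+p^2\operatorname{cod}_e$. Whichever of the two pairs is read second is an edge with conditional probability at most $2p$. By Chernoff's bound for adapted trials, w.o.p. $A_e\le Cp\,A'_e+\log^2n$ for all $e$.

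An edge $ij$ found by the design lies in at most $\min(\deg_i,\deg_j)$ triangles of $D$. With $\mathcal V_d=\{i:\deg_i\ge d\}$, it follows that
$$\sum_{e\in D}A'_e\le2\sum_{d\ge1}\#\{\text{edges found inside }\mathcal V_d\}.$$
For $d\le\sqrt B$, use the total number of edges found, which is $O(pB+\log^2n)$ w.o.p. For $d>\sqrt B$, use that w.o.p. every set of $m$ vertices spans $O(pm^2+m\log^2n)$ edges. This follows from domination by $\operatorname{ER}(2p)$ and a union bound over sets.

Since $|\mathcal V_d|\le2B/d$ and $\sum_d|\mathcal V_d|\le2B$, we obtain $\sum_{e\in D}A'_e\lesssim pB^{3/2}+B\log^2n$. With (6) and (23),
$$\operatorname{KL}\lesssim n^{\eta'}\,\frac{B\log^2n+p^2B^{3/2}}{n^2p^3}+o(1).\tag{25}$$

If $B\le n^{-\eta}B_{\rm ad}$, then (24) tends to zero for $\gamma\ge2/5$, and (25) with $\eta'=\eta/2$ tends to zero for $\gamma\le2/5$. Pinsker's inequality gives the lower bound in (b).

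### B.4 Proof of Theorem 3: upper bounds

Let $\omega\to\infty$ arbitrarily slowly, with $\omega^2=o(\log n)$. Both tests have two stages. The first reads pairs joining a vertex set $\mathcal K$ to other vertices. The second reads the set $D'$ of all pairs between two disjoint sets $\mathcal S_1,\mathcal S_2$ of size $m$ outside $\mathcal K$. For $ij\in D'$ put
$$Z_{ij}=\sum_{k\in\mathcal K}y_{ik}y_{jk},\qquad Q=\sum_{e\in D'}Z_e^2,\qquad T=\sum_{e\in D'}Z_e(x_e-\bar p).$$
Reject if $|T|>\sqrt{\omega pQ}$. Under $\operatorname{ER}(\bar p)$, Chebyshev's inequality given the first stage shows that the size is $O(1/\omega)$.

We now work under $q$. The graph $D'$ is bipartite, so for $ij\in D'$ only triangles with third vertex in $\mathcal K$ contribute to $U_{ij}$. Therefore
$$|U_{ij}-Z_{ij}|\lesssim\varepsilon p\sum_{k\in\mathcal K}(|y_{ik}|+|y_{jk}|).\tag{26}$$
For each design we will check that
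$$\mathbb P\big(Q\ge c\,\omega^2n^2p^3\big)\to1,\qquad\sum_{e\in D'}\big\{(U_e-Z_e)^2+U_e'^2\big\}=o_P(Q).\tag{27}$$

This suffices, for the following reason. Given the first stage, $\sum_eZ_e(x_e-M_e)$ is a martingale with variance at most $2pQ$. By (21), (22), (27) and the Cauchy–Schwarz inequality,
$$T=\kappa Q\,(1+o_P(1))+O_P(\sqrt{pQ}).$$
By (27), $|\kappa|\sqrt{Q/p}\ge c\,\omega$ with probability tending to one. So the power tends to one.

*A fixed design.* Take $|\mathcal K|=h=\lceil(n^2p)^{1/3}\rceil$ and $m=\lceil\omega h\rceil$, and fix all three sets in advance. The first stage reads all pairs between $\mathcal K$ and $\mathcal S_1\cup\mathcal S_2$. The total budget is $O(\omega^2B_{\rm fix})$. Note that $hp\asymp\lambda^{2/3}$ and $\varepsilon^2mp^2\asymp\omega p\to0$.

For $a=1,2$ and $k,k'\in\mathcal K$, let $P_a(k,k')=\sum_{i\in\mathcal S_a}y_{ik}y_{ik'}$. Then
$$Q=\sum_{k,k'}P_1(k,k')P_2(k,k').$$
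Each answer is an edge with conditional probability at least $p/2$ while the pinning is regular. So w.o.p. every diagonal entry is at least $cmp$, and the diagonal contributes at least $chm^2p^2$ to $Q$.

In an off-diagonal entry, centre the later factor of each product at its conditional mean. This splits the entry into a martingale and a drift, and gives
$$\mathbb EP_a(k,k')^2\lesssim mp^2+\varepsilon^2m^2p^4\lesssim mp^2 .$$
The off-diagonal terms thus contribute $O_P(h^2mp^2)=o_P(hm^2p^2)$. Since $hm^2p^2\asymp\omega^2n^2p^3$, the first part of (27) holds.

By (26) and the bound on the quadratic variation of $U'_e$, the sum in the second part has mean
$$O\big(\varepsilon^2m^2h^2p^4+\varepsilon^2m^2hp^2\big)=o(hm^2p^2).$$
This proves the upper bound in (a), and in (b) for $\gamma\le2/7$.

*Link tracing.* Let $\gamma\ge2/7$, $\mathcal K=\{1\}$ and $m=\lceil\omega np^{3/2}\rceil$. Read $\lceil8m/p\rceil=o(n)$ pairs at vertex $1$. Under $q$, w.o.p. this finds at least $2m$ neighbours; if it does not, the test does not reject. Take $\mathcal S_1$ and $\mathcal S_2$ among these neighbours. The budget is
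$$O(m^2+m/p)=O\big(\omega^2(n^2p^3+n\sqrt p)\big)=O(\omega^2B_{\rm ad}).$$

Now $Z_e=(1-p)^2$ for every $e\in D'$, so $Q\asymp m^2\asymp\omega^2n^2p^3$. Each $U'_e$ has at most one non-zero increment, so $|U'_e|\lesssim\varepsilon$. By (26), $|U_e-Z_e|\lesssim\varepsilon p$. Hence (27) holds, which proves the remaining upper bound in (b). ∎
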